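# Transition to Linearity of Neural Networks on Directed Acyclic Graphs: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which smooth feedforward networks of bounded depth transition to linearity. Run a random walk backwards from the output, and define the *flow width* $m_*$ as the reciprocal of the largest probability of visiting a given hidden neuron. For every directed acyclic graph, the Hessian of the network has norm $\tilde O(1/\sqrt{m_*})$ throughout a ball around the initialization. Under mild non-degeneracy conditions, its norm is also $\Omega(1/\sqrt{m_*})$, again for every graph. Transition to linearity therefore occurs if and only if $m_*\to\infty$. This strengthens a theorem of Zhu, Liu and Belkin, which requires large and polynomially comparable in-degrees.

## 1 Introduction

A wide neural network is nearly a linear function of its weights close to a random initialization. This was first observed through the constancy of the Neural Tangent Kernel [1, 2]. Liu, Zhu and Belkin [3] named it *transition to linearity* and traced it to the small spectral norm of the Hessian. For standard layered architectures, their Hessian bound has since been extended to larger balls [6], and bounds of this kind are used to study generalization [7, 8].

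For general architectures, the strongest result we know is due to Zhu, Liu and Belkin [4]. Consider a network of depth $L$ on a directed acyclic graph (DAG), and suppose that all in-degrees beyond the first layer lie between $m$ and a polynomial in $m$. Their main theorem bounds the Hessian norm within distance $R$ of the initialization by
$$O\big((R+\log m)^{L^2}/\sqrt m\big).\tag{1}$$
They ask whether the polynomial upper bound on the in-degrees is needed. They also note that some neurons of small in-degree can be tolerated, although a narrow layer destroys linearity [3]. The class of graphs that transition to linearity was thus left undetermined.

In this paper we identify that class. It cannot be described by in-degrees: two networks with the same layer sizes and in-degrees can behave in opposite ways. Instead, send one unit of flow backwards from the output, and let every neuron divide its flow equally among its incoming edges. The flow width $m_*$ is the reciprocal of the largest flow through a hidden neuron. We prove that, on each individual graph, the Hessian norm is $m_*^{-1/2}$ up to logarithmic factors. This gives an exact form to the principle, proposed in [5], that linearity comes from assembling sub-models none of which dominates.

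The main difficulty is to control the whole ball on one event, at no cost in the size of the graph. A graph of given flow width can have arbitrarily many neurons, so union bounds over neurons are unavailable, as are matrix inequalities with a dimension factor. Its in-degrees can equal one, so individual neurons need not be close to linear. We introduce a chaining functional for sets of neuron vectors and show that it can be propagated through activations, products and random layers.

The functional belongs to Talagrand's generic chaining [10], written with code lengths as in [11]. We split each link of a chain into a regular part and a part of small Euclidean norm. This idea comes from Mendelson's work on multiplier processes [12] and is related to the Bernoulli decomposition [13]. The flow is a normalized sum over paths, and such sums are a standard way to compute moments of random networks [9].

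**Summary of contributions.**

- For every DAG, we bound the Hessian norm by $O\big((R+\sqrt{\log m_*})^{L^2-2}/\sqrt{m_*}\big)$, with no assumption on degrees (Theorem 3.4). This implies (1). The bound allows sub-Gaussian weights and extends to all inputs simultaneously.
- For every DAG, we bound both the Hessian norm and the distance to affine functions from below by $\Omega(1/\sqrt{m_*})$ (Theorem 3.7). Together the two bounds characterize transition to linearity (Corollary 3.8).
- We show that an exponent of order $L^2$ is necessary in this generality (Proposition 3.9).

### 1.1 Notations

The symbol $\|\cdot\|$ without a subscript is the Euclidean norm of a vector or the spectral norm of a matrix. The closed Euclidean ball of radius $R$ about $\mathbf w_0$ is $\mathsf B(\mathbf w_0,R)$. The gradient $\nabla f$ and the Hessian $H_f$ are taken with respect to the weights.

## 2 Networks on acyclic graphs and their flow width

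### 2.1 Defining the network

We use the model of [4]. Let $(V,E)$ be a finite DAG with an output vertex $o$. Vertices with no path to $o$ do not affect the output and are deleted. The layer $V_\ell$ consists of the vertices whose longest incoming path has length $\ell$. Thus $V_0$ is the set of $d$ inputs, and $V_L=\{o\}$, where we assume $L\ge2$. All other vertices are *hidden*.

Put $P(v,u)=1/\mathsf{in}(v)$ if $(u,v)\in E$, where $\mathsf{in}(v)$ is the in-degree of $v$. Otherwise put $P(v,u)=0$.

**Definition 2.1 (Feedforward network).** Given an input $\mathbf x$ and weights $\mathbf w=(w_{uv})_{(u,v)\in E}$, set $f_v=x_v$ for $v\in V_0$. For the other vertices, set
$$z_v=\sum_u\sqrt{P(v,u)}\,w_{uv}f_u,\qquad f_v=\sigma_v(z_v).$$
The output activation $\sigma_o$ is the identity, and the network function is $f(\mathbf w;\mathbf x)=z_o$.

Any vertex beyond the first layer of a larger network can serve as $o$. Our results therefore apply to each output and to each such pre-activation.

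### 2.2 Defining the flow width

The *backward walk* moves from $v$ to $u$ with probability $P(v,u)$ and stops on reaching an input. Let $\pi(v)$ be the probability that the walk started at $o$ visits $v$. One backward pass computes these numbers:
$$\pi(o)=1,\qquad \pi(u)=\sum_v\pi(v)P(v,u)\quad(u\ne o).\tag{2}$$

**Definition 2.2 (Flow width).** The flow width is $m_*=1/\max_{v\text{ hidden}}\pi(v)$.

**Proposition 2.3.** If all in-degrees in layers $2,\dots,L$ are at least $m$, then $m_*\ge m/(L-1)$.

*Proof.* For hidden $u$, only layers $2,\dots,L$ contribute to (2), and there $P(v,u)\le1/m$. The walk visits each layer at most once, so $\pi$ has total mass at most one on each layer. ∎

There is no converse inequality; see Appendix A.

## 3 Characterizing transition to linearity

We fix a constant $\gamma\ge1$ and make three assumptions, none of which concerns the graph.

**Assumption 3.1.** The inputs range over a fixed set $\mathcal X\subset[-\gamma,\gamma]^d$. We write $\kappa=\min(d,\log|\mathcal X|)$, so $\kappa=0$ for a single input.

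**Assumption 3.2.** Each $\sigma_v$ is twice differentiable, with $|\sigma_v(0)|$, $|\sigma_v'|$ and $|\sigma_v''|$ bounded by $\gamma$. Moreover, $\sigma_v''$ is $\gamma$-Lipschitz.

These are the activation conditions stated in [4], together with the bound on $\sigma_v'$ used in its proofs.

**Assumption 3.3.** The entries $w$ of the initialization $\mathbf w_0$ are independent and satisfy $\mathbb Ee^{tw}\le e^{\gamma^2t^2/2}$ for all real $t$.

Our main result is the following.

**Theorem 3.4 (Upper bound for every graph).** Suppose Assumptions 3.1–3.3 hold. For $R>0$ and $\delta\in(0,1)$, put
$$\Lambda=R+\sqrt{1+\kappa+\log(m_*/\delta)}.$$
With probability at least $1-\delta$,
$$\sup_{\mathbf x\in\mathcal X}\ \sup_{\mathbf w\in\mathsf B(\mathbf w_0,R)}\|H_f(\mathbf w;\mathbf x)\|\le\frac{C\Lambda^{L^2-2}}{\sqrt{m_*}},\tag{3}$$
where $C$ depends only on $L$ and $\gamma$. The statement remains true if $m_*$ is replaced throughout by any number in $[1,m_*]$.

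To recover (1), take a single input, set $\delta=e^{-\log^2m}$ and use Proposition 2.3. In particular, the polynomial bound on in-degrees in [4] is unnecessary. Taylor's formula gives the next statement.

**Corollary 3.5 (Transition to linearity).** On the event (3), for all $\mathbf x\in\mathcal X$ and $\mathbf w\in\mathsf B(\mathbf w_0,R)$,
$$\big|f(\mathbf w;\mathbf x)-f(\mathbf w_0;\mathbf x)-\langle\nabla f(\mathbf w_0;\mathbf x),\mathbf w-\mathbf w_0\rangle\big|\le\frac{CR^2\Lambda^{L^2-2}}{2\sqrt{m_*}}.$$

A converse must exclude networks that carry no signal, such as those with constant activations.

**Assumption 3.6.** The initial weights are independent standard Gaussians. The activations come from a fixed finite set $\Sigma$, and each has nonzero derivative almost everywhere. The input $\mathbf x$ is fixed. For every non-input $v$, the endpoint $u$ of the backward walk started at $v$ satisfies $\mathbb Ex_u^2\ge1/\gamma$.

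Tanh, sigmoid, softplus, GELU, sine and the identity all qualify. The input condition holds whenever $\min_ux_u^2\ge1/\gamma$. For a fully connected network it reads $\|\mathbf x\|^2\ge d/\gamma$.

Let
$$\mathcal E_R=\inf_{g\text{ affine}}\ \sup_{\mathbf w\in\mathsf B(\mathbf w_0,R)}|f(\mathbf w;\mathbf x)-g(\mathbf w)|$$
be the error of the best affine approximation on the ball.

**Theorem 3.7 (Lower bound for every graph).** Suppose Assumptions 3.1, 3.2 and 3.6 hold, and let $R>0$ and $\delta\in(0,1)$. There is $c>0$, depending only on $L,\gamma,\Sigma,R,\delta$, such that with probability at least $1-\delta$,
$$\|H_f(\mathbf w_0;\mathbf x)\|\ge\frac c{\sqrt{m_*}}\qquad\text{and}\qquad\mathcal E_R\ge\frac c{\sqrt{m_*}}.$$

**Corollary 3.8 (Characterization).** Consider a sequence of networks of bounded depth that satisfy the assumptions of Theorem 3.7 with the same $\gamma$ and $\Sigma$. The following are equivalent.

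1. $m_*\to\infty$.
2. For every $R>0$, $\sup_{\mathsf B(\mathbf w_0,R)}\|H_f\|\to0$ in probability.
3. $\|H_f(\mathbf w_0)\|\to0$ in probability.
4. For some $R>0$, $\mathcal E_R\to0$ in probability.

*Proof.* Theorem 3.4 shows that 1 implies 2. Statement 2 implies 3, and it implies 4 by Taylor's formula. By Theorem 3.7, each of 3 and 4 implies 1. ∎

**Which bottlenecks matter.** By Corollary 3.8, the only obstruction to linearity is a hidden neuron that carries a non-vanishing share of the flow. One such neuron is enough to destroy linearity. In the other direction, a network can transition to linearity even when every hidden neuron has in-degree one.

**The exponent is quadratic in the depth.** For fully connected networks, the power of $R$ in the Hessian bound is at most linear in $L$ [3, 6]. For general graphs, the powers of both $R$ and the logarithm must be quadratic in $L$.

**Proposition 3.9.** Let $L=4n+1$ with $n\ge1$. There are $c,R_0>0$, depending only on $L$, with the following property. For every integer $M\ge1$ and every $R\ge R_0$, some network of depth $L$ and flow width $M$ satisfies
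$$\sup_{\mathbf w\in\mathsf B(\mathbf w_0,R)}\|H_f(\mathbf w)\|\ge\frac{c\,(R+\sqrt{\log M})^{(L-1)^2/8}}{\sqrt M}$$
with probability at least $1/4$. This network has the single input $x=1$, standard Gaussian weights, and sine and identity activations.

### 3.1 Proof sketch of Theorem 3.4

We normalize $\pi$ to a probability measure $\mu$ and measure neuron vectors in $L^p(\mu)$. By (2), averaging over in-neighbors does not increase these norms. Exponents of order $\log m_*$ take the place of a maximum over neurons.

Let dots denote derivatives along a unit direction in weight space. A hidden neuron creates curvature through the term $\sigma_v''(z_v)\dot z_v^2$. Each hidden neuron has mass at most $1/m_*$, and from this we deduce that $\dot z$ has $L^2(\mu)$ norm $\tilde O(m_*^{-1/2})$ on the hidden layers.

A small norm alone is not preserved by a random layer, because the direction may be chosen after seeing the weights. We therefore also bound a chaining functional $\Gamma_p$ of the set of all possible vectors. The sets of vectors $z$ and $\dot z$ have $\Gamma_p=\tilde O(1)$. Squaring turns the small norm of $\dot z$ into a small value of $\Gamma_p$ for $\dot z^2$, and this smallness does pass through the remaining layers. The output has mass at least $1/(L+1)$, so the resulting bound controls $\ddot z_o$.

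Appendix B gives the full proof. Theorem 3.7 and Proposition 3.9 are proved in Appendices C and D.

## 4 Relation to optimization

Let $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_n\}$ and $\mathcal L(\mathbf w)=\frac12\sum_i(f(\mathbf w;\mathbf x_i)-y_i)^2$. Write $J$ for the Jacobian of the $n$ outputs and $K=JJ^T$ for the tangent kernel. The PL$^*$ argument of [15] now applies to every graph of large flow width.

**Corollary 4.1.** Let $\eta$ be the right side of (3). Suppose that (3) holds and that, for some $\lambda>0$,
$$\lambda_{\min}(K(\mathbf w_0))\ge\lambda,\qquad 8\mathcal L(\mathbf w_0)<\lambda R^2,\qquad 4nR^2\eta^2\le\lambda.$$
Then gradient flow stays in $\mathsf B(\mathbf w_0,R)$ and satisfies $\mathcal L(\mathbf w_t)\le e^{-\lambda t/2}\mathcal L(\mathbf w_0)$.

*Proof.* In the ball, $\|J(\mathbf w)-J(\mathbf w_0)\|\le\sqrt nR\eta\le\sqrt\lambda/2$. Hence $\lambda_{\min}(K)\ge\lambda/4$ and $\|\nabla\mathcal L\|^2\ge\lambda\mathcal L/2$. Until the flow exits the ball, this gives the stated decay and also
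$$-\tfrac d{dt}\sqrt{\mathcal L}\ge\sqrt{\lambda/8}\,\|\nabla\mathcal L\|.$$
The path thus has length at most $\sqrt{8\mathcal L(\mathbf w_0)/\lambda}<R$, so it never exits. ∎

The lower bound on the initial kernel is a hypothesis here. We do not prove it for general graphs.

## 5 Discussion and future directions

At bounded depth, the flow width decides whether a smooth network transitions to linearity, and it determines the rate up to logarithms. Proposition 3.9 shows that logarithms cannot be removed from a Hessian bound that depends on the graph only through $m_*$ and $L$. The best exponent lies between roughly $L^2/8$ and $L^2$, and we have not determined it.

Our constants depend on $L$, so growing depth needs a separate analysis. The proof also uses the independence of the weights of different neurons. It would be interesting to find the corresponding invariant for networks with extensive weight sharing.

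# Appendix

## A Examples of flow widths

**Fully connected networks.** The walk is uniform on each layer. Hence $m_*$ is the size of the smallest hidden layer, however large the other layers are.

**Sparse regular networks.** Give each hidden layer $n$ neurons, join consecutive hidden layers by $k$-regular bipartite graphs, and let the output read the whole last hidden layer. The walk is again uniform, so $m_*=n$. The width in the sense of [4] is $k$. These networks transition to linearity as $n\to\infty$, even for $k=1$ or $k=2$.

**In-degrees do not decide.** Take hidden layers $u_1,\dots,u_n$ and $v_1,\dots,v_n$, with $n\ge2$, and let the output read all the $v_i$. If $v_i$ reads $u_i$ and $u_{i+1}$, cyclically, then $m_*=n$. If instead $v_i$ reads $u_1$ and $u_{\max(i,2)}$, then $\pi(u_1)=1/2$ and $m_*=2$. The layer sizes and in-degrees agree, but only the first family transitions to linearity.

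## B Proof of Theorem 3.4

**Notations for the proof.** These conventions apply in Appendices B, E and F. The sign $\lesssim$ hides constants that depend only on $L$ and $\gamma$. Operations on vectors in $\mathbb R^V$ are coordinatewise. Set
$$\varepsilon=m_*^{-1/2},\qquad r=8L+\kappa+4\log(m_*/\delta),\qquad q=L^2r.$$
Then $e^{-r/8}\le\varepsilon$ and $R+\sqrt q\lesssim\Lambda$.

Let $\mu=\pi/\sum_v\pi(v)$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. In particular, $\|\cdot\|_2$ differs from the Euclidean norm $\|\cdot\|$. The measure $\mu$ has full support, and
$$\mu P\le\mu,\qquad\mu_o\ge\frac1{L+1},\qquad\mu_v\le\varepsilon^2\ \text{ for hidden }v.$$
The definition of $m_*$ enters only through the last inequality. This justifies the final sentence of the theorem.

For $F\in\mathbb R^V$, put $\overline F_v=(\sum_uP(v,u)F_u^2)^{1/2}$. Jensen's inequality and $\mu P\le\mu$ give
$$\|\overline F\|_p\le\|F\|_p\qquad(2\le p\le\infty).\tag{4}$$

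### B.1 The chaining functional

A *code* is a function $\mathsf c:\mathbb R^V\to[0,\infty]$ with $\sum_ye^{-\mathsf c(y)}\le1$. It is finite on at most countably many vectors.

**Definition B.1.** A *scheme* for $\mathcal F\subset\mathbb R^V$ consists of codes $\mathsf c_0,\mathsf c_1,\dots$ and, for every $F\in\mathcal F$, approximants $F^0,F^1,\dots\in\mathbb R^V$. Its *cost* and its *square functions* are
$$\sup_{F\in\mathcal F}\sum_{i\ge0}4^{-i}\mathsf c_i(F^i),\qquad S_F=\Big(|F|^2+\sum_{i\ge0}4^i|F-F^i|^2\Big)^{1/2}.$$
We define $\Gamma_p(\mathcal F)$ as the infimum of $\sup_F\|S_F\|_p$ over schemes of cost less than $q$.

The functional is homogeneous, is monotone in $p$ and in $\mathcal F$, and is at least $\sup_F\|F\|_p$. We use two further rules repeatedly.

**(R1) Combining codes.** For codes $\mathsf c,\mathsf c'$ and any map $\Phi$, the function $y\mapsto\inf\{\mathsf c(a)+\mathsf c'(b):\Phi(a,b)=y\}$ is a code. The same holds for any finite number of arguments.

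**(R2) Reducing cost.** Replace $(F^0,F^1,\dots)$ by $(0,F^0,F^1,\dots)$, and give the initial zero vector code length zero. This divides the cost by four and at most doubles $S_F$. Hence any scheme of cost $\lesssim q$ bounds $\Gamma_p$ up to a constant.

The next three lemmas are proved in Appendix E. All exponents in their statements lie in $[2,\infty]$.

**Lemma B.2 (Coordinatewise operations).** Let $\phi=(\phi_v)$ act coordinatewise, where each $\phi_v$ is $\gamma$-Lipschitz and $|\phi_v(0)|\le\gamma$.

(a) $\Gamma_p(\mathcal F+\mathcal Z)\lesssim\Gamma_p(\mathcal F)+\Gamma_p(\mathcal Z)$.

(b) $\Gamma_p(\phi(\mathcal Z))\lesssim1+\Gamma_p(\mathcal Z)$.

(c) If also $|\phi_v|\le\gamma$, and $1/p'=1/p+1/s$, then
$$\Gamma_{p'}(\{\phi(Z)F:Z\in\mathcal Z,F\in\mathcal F\})\lesssim(1+\Gamma_s(\mathcal Z))\,\Gamma_p(\mathcal F).$$

(d) If $\Gamma_r(\mathcal F)<A$, $p\le4$ and $1/p'=1/p+1/r$, then
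$$\Gamma_{p'}(\{|F|^2:F\in\mathcal F\})\lesssim A\Big(\sup_{F\in\mathcal F}\|F\|_p+\varepsilon A\Big).$$

For a layer $\ell\ge1$ and $\mathbf a\in\mathbb R^E$, define
$$(T^\ell_{\mathbf a}F)_v=\mathbf 1\{v\in V_\ell\}\sum_u\sqrt{P(v,u)}\,a_{uv}F_u.$$

**Lemma B.3 (Perturbation of a layer).** Let $\mathcal D=\{T^\ell_{\mathbf a}F:\|\mathbf a\|\le1,\ F\in\mathcal F\}$.

(a) If $1/p'=1/p+1/q$, then $\Gamma_{p'}(\mathcal D)\lesssim\sup_F\|F\|_p$.

(b) If $\ell<L$, then $\sup_{y\in\mathcal D}\|y\|_2\lesssim\varepsilon\sup_F\|F\|_r$.

**Lemma B.4 (Random layer).** Let $\mathcal F$ be deterministic. Each of the following conclusions holds with probability at least $1-2e^{-q}$.

(a) If $\Gamma_p(\mathcal F)<A$ and $1/p'=1/p+1/q$, then $\Gamma_{p'}(T^\ell_{\mathbf w_0}\mathcal F)\lesssim\sqrt q\,A$.

(b) If $\Gamma_r(\mathcal F)<A$ and $\ell<L$, then
$$\sup_F\|T^\ell_{\mathbf w_0}F\|_2\lesssim q\sup_F\|F\|_2+\varepsilon\sqrt q\,A.$$

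### B.2 Induction over the layers

Write $\mathbf w=\mathbf w_0+\Delta$, and let dots denote derivatives in the direction $\xi$. Consider triples $(\Delta,\xi,\mathbf x)$ with $\|\Delta\|\le R$, $\|\xi\|\le1$ and $\mathbf x\in\mathcal X$. We prove the bound for an arbitrary fixed finite set of triples, with constants independent of that set. Increasing it to a countable dense set gives the theorem by continuity.

This reduction also settles measurability, because $\Gamma_p$ is an upper semicontinuous function of a family of $N$ vectors. Indeed, a scheme for one family can be used for nearby families by keeping its first $i_0$ approximants. The later approximants are taken to be the new vectors themselves, with code length $\log N$. For large $i_0$ the cost stays below $q$.

Let $z^{(\ell)}$ and $f^{(\ell)}$ be the vectors of layer $\ell$, extended by zero to $V$. Put $f^{(\le\ell)}=\sum_{k\le\ell}f^{(k)}$. Below, $\Gamma_p$ of such a vector means $\Gamma_p$ of its set of values over the triples, and suprema are over the triples. With $T=T^{\ell+1}$, the chain rule gives
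$$\begin{aligned}
z^{(\ell+1)}&=T_{\mathbf w}f^{(\le\ell)},\\
\dot z^{(\ell+1)}&=T_{\mathbf w}\dot f^{(\le\ell)}+T_\xi f^{(\le\ell)},&\qquad\dot f&=\sigma'(z)\dot z,\\
\ddot z^{(\ell+1)}&=T_{\mathbf w}\ddot f^{(\le\ell)}+2T_\xi\dot f^{(\le\ell)},&\ddot f&=\sigma'(z)\ddot z+\sigma''(z)\dot z^2.
\end{aligned}$$
The derivatives vanish on the inputs.

The sets to which $T_{\mathbf w}$ is applied depend only on the initial weights of layers $1,\dots,\ell$. We may therefore condition on those weights and apply Lemma B.4. We do so at most $4L$ times, with total failure probability at most $8Le^{-q}\le\delta$.

Since $T_{\mathbf w}=T_{\mathbf w_0}+T_\Delta$, part (a) of Lemmas B.2–B.4 gives the rule
$$\Gamma_p(\mathcal F)\lesssim A\quad\Longrightarrow\quad\Gamma_{p'}(T_{\mathbf w}\mathcal F)\lesssim\Lambda A,\qquad\frac1{p'}=\frac1p+\frac1q.\tag{5}$$
In each induction below, lower layers satisfy stronger bounds. Lemma B.2(a) therefore transfers a bound from layer $\ell$ to the sum of the layers up to $\ell$.

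**Step 1: values.** We first show that $\Gamma_\infty(f^{(0)})\lesssim1$. If $\kappa=\log|\mathcal X|$, approximate each input by itself, with code length $\kappa$. If $\kappa=d$, round its coordinates to multiples of $\gamma4^{-i}$, with code length $d\log(2\cdot4^i+1)$. In both cases the cost is $\lesssim q$ and the square function is $\lesssim1$.

Rule (5) and Lemma B.2(b) now give, by induction,
$$\Gamma_{q/\ell}(z^{(\ell)})+\Gamma_{q/\ell}(f^{(\le\ell)})\lesssim\Lambda^\ell\qquad(1\le\ell\le L).\tag{6}$$

**Step 2: first derivatives.** Put $a_\ell=\ell(\ell+1)/2$. We claim that
$$\Gamma_{q/a_\ell}(\dot z^{(\ell)})\lesssim\Lambda^{a_\ell-1}\qquad(1\le\ell\le L).\tag{7}$$
For $\ell=1$ this is Lemma B.3(a). Suppose it holds up to some $\ell<L$. Lemma B.2(c) and (6) give
$$\Gamma_{q/(a_\ell+\ell)}(\dot f^{(\le\ell)})\lesssim\Lambda^{a_\ell+\ell-1}.\tag{8}$$
Apply (5) to this set. Lemma B.3(a) and (6) bound the contribution of $T_\xi f^{(\le\ell)}$ by a constant times $\Lambda^\ell$. Since $a_{\ell+1}=a_\ell+\ell+1$, the claim follows.

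All the exponents of $\Gamma$ in (6)–(8) are at least $q/L^2=r$.

**Step 3: first derivatives are small on hidden layers.** We claim that
$$\sup\|\dot z^{(\ell)}\|_2\lesssim\varepsilon\Lambda^{a_\ell-1}\qquad(1\le\ell<L).\tag{9}$$
For $\ell=1$ this is Lemma B.3(b). Suppose it holds up to $\ell$, where $\ell+1<L$. Since $\sigma'$ is bounded, $\dot f^{(\le\ell)}$ satisfies the same bound. Lemmas B.4(b) and B.3(b), together with (6) and (8), yield
$$\sup\|\dot z^{(\ell+1)}\|_2\lesssim q\varepsilon\Lambda^{a_\ell-1}+\varepsilon(\sqrt q+R)\Lambda^{a_\ell+\ell-1}+\varepsilon\Lambda^\ell\lesssim\varepsilon\Lambda^{a_\ell+\ell}.$$
The last step uses $q\lesssim\Lambda^2$ and $\ell\ge1$. This proves (9).

Now let $\frac12-\frac{2L}r\le\frac1p\le\frac12$, so that $2\le p\le4$. Interpolate between (9) and the $L^4$ bound contained in (7). Since $\varepsilon^{-8L/r}\le e^L$, we obtain
$$\sup\|\dot z^{(\ell)}\|_p\lesssim\varepsilon^{1-8L/r}\Lambda^{a_\ell-1}\lesssim\varepsilon\Lambda^{a_\ell-1}\qquad(1\le\ell<L).\tag{10}$$

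**Step 4: second derivatives.** Define $p_\ell$ by $1/p_\ell=1/2-2(L-\ell)/r$. We claim that
$$\Gamma_{p_\ell}(\ddot z^{(\ell)})\lesssim\varepsilon\Lambda^{\ell^2-2}\qquad(1\le\ell\le L).\tag{11}$$
For $\ell=1$ the vector is zero. Suppose the claim holds up to some $\ell<L$. Apply Lemma B.2(d) with $1/p=1/p_\ell-1/r$. By (7) and (10),
$$\Gamma_{p_\ell}\big(|\dot z^{(\ell)}|^2\big)\lesssim\varepsilon\Lambda^{2a_\ell-2}=\varepsilon\Lambda^{\ell^2+\ell-2}.$$
Next apply Lemma B.2(c), with $s=r$, to both terms of $\ddot f$. With $1/p'=1/p_\ell+1/r$, this and (6) give
$$\Gamma_{p'}(\ddot f^{(\le\ell)})\lesssim\varepsilon\Lambda^{\ell^2+2\ell-2}.$$
Because $1/p'+1/q\le1/p_{\ell+1}$, rule (5) gives
$$\Gamma_{p_{\ell+1}}(T_{\mathbf w}\ddot f^{(\le\ell)})\lesssim\varepsilon\Lambda^{(\ell+1)^2-2}.$$
By Lemma B.3(a) and (10), the remaining term $2T_\xi\dot f^{(\le\ell)}$ contributes at most a constant times $\varepsilon\Lambda^{a_\ell-1}$. This proves (11).

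Finally, $p_L=2$, and so
$$|\xi^TH_f\,\xi|=|\ddot z_o|\le\sqrt{L+1}\;\Gamma_2(\ddot z^{(L)})\lesssim\varepsilon\Lambda^{L^2-2}.$$
Since $H_f$ is symmetric, this proves the theorem. ∎

## C Proof of Theorem 3.7

We perturb the incoming weights of the hidden neuron with the largest flow, using a step $s>0$, and follow the effect to the output.

For a random variable $X\ge0$ and a deterministic $h\ge0$, write $X\succeq h$ if the following holds. For every $\delta>0$ there are $\eta,s_0>0$, depending only on $\delta,L,\gamma,\Sigma$, such that $\mathbb P(X<\eta h)\le\delta$ for all $s\le s_0$.

This relation is preserved by products of two variables. It is also preserved by nonnegative linear combinations of any length. Indeed, suppose $\mathbb P(X_u<\eta h_u)\le\delta$ for all $u$. Markov's inequality applied to $\sum_up_uh_u\mathbf 1\{X_u<\eta h_u\}$ gives
$$\mathbb P\Big(\sum_up_uX_u<\frac\eta2\sum_up_uh_u\Big)\le2\delta.\tag{12}$$

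**Step 1: neurons are non-degenerate.** Put $Q_v=\sum_uP(v,u)f_u^2$ at initialization. Given the lower layers, $z_v$ has law $\mathcal N(0,Q_v)$. Hence $\mathbb Ef_v^2\le2\gamma^2(1+\mathbb EQ_v)$, and by induction $\mathbb EQ_v\le C$.

We claim that every hidden $v$ satisfies
$$Q_v\succeq1,\qquad f_v^2\succeq1,\qquad|\sigma_v'(z_v)|\succeq1.\tag{13}$$
Let $e(v)$ be the mean of $x_u^2$ at the endpoint of the walk from $v$. Then $f_u^2=e(u)$ for inputs. For hidden $u$ in lower layers, the induction hypothesis gives $f_u^2\succeq e(u)$, because $e(u)\le\gamma^2$. By (12), $Q_v\succeq e(v)\ge1/\gamma$.

Thus, outside an event of arbitrarily small probability, $Q_v$ lies in a fixed compact subinterval of $(0,\infty)$. For such variances, the conditional density of $z_v$ is dominated by one integrable function.

For $\sigma\in\Sigma$, the set $\{\sigma=0\}\cup\{\sigma'=0\}$ is null, since zeros of $\sigma$ with nonzero derivative are isolated. Dominated convergence on the sets $\{\min(|\sigma|,|\sigma'|)<\eta\}$ proves the other two claims in (13).

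**Step 2: the perturbation follows the flow.** Choose a hidden $v_*$ with $\pi(v_*)=1/m_*$. Let $\xi$ be the unit vector supported on the edges into $v_*$ with entries
$$\xi_{uv_*}=\sqrt{P(v_*,u)}\,f_u\big/\sqrt{Q_{v_*}}.$$
It is defined almost surely, by (13). Let $\mathsf dz_v$ and $\mathsf df_v$ be the changes when $\mathbf w_0$ is replaced by $\mathbf w_0+s\xi$.

We have $\mathsf dz_{v_*}=s\sqrt{Q_{v_*}}$. No other neuron in the same layer or a lower one changes. For $v$ in a higher layer, conditionally on the layers below $v$,
$$\mathsf dz_v\sim\mathcal N\Big(0,\sum_uP(v,u)(\mathsf df_u)^2\Big).\tag{14}$$
By induction, $\mathbb E(\mathsf dz_v)^2\le Cs^2$. Taylor's formula gives
$$|\mathsf df_v|\ge\big(|\sigma_v'(z_v)|-\gamma|\mathsf dz_v|\big)_+\,|\mathsf dz_v|.\tag{15}$$
The first factor is $\succeq1$, by (13) and Markov's inequality with $s_0$ small.

Let $h(v)$ be the probability that the walk from $v$ visits $v_*$. Then $h(v_*)=1$, and $h(v)=\sum_uP(v,u)h(u)$ for $v\ne v_*$. Induction using (12), (14) and (15) shows that $(\mathsf df_v)^2\succeq s^2h(v)$ for all $v\ne o$. Since $h(o)=1/m_*$, one more use of (12) gives
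$$I_s:=\Big(\sum_uP(o,u)(\mathsf df_u)^2\Big)^{1/2}\succeq\frac s{\sqrt{m_*}}.\tag{16}$$

**Step 3: conclusion.** Let $\zeta$ be the unit vector on the edges into $o$ with entries $\sqrt{P(o,u)}\,\mathsf df_u/I_s$. The network is linear in these weights, so
$$f(\mathbf w_0+s\xi+s\zeta)-f(\mathbf w_0+s\xi)-f(\mathbf w_0+s\zeta)+f(\mathbf w_0)=sI_s.$$
The same combination vanishes for every affine function. With $s=\min(s_0,R/2)$, all four points lie in the ball. Hence $\mathcal E_R\ge sI_s/4$, and (16) gives the bound on $\mathcal E_R$.

As $s\to0$, the ratio $I_s/s$ converges to the norm of $H_f(\mathbf w_0)\xi$ restricted to the edges into $o$. This limit is at most $\|H_f(\mathbf w_0)\|$. The probability bound (16) is uniform in small $s$, so it passes to the limit. Using $\delta/2$ for each of the two conclusions completes the proof. ∎

## D Proof of Proposition 3.9

Constants in this proof depend only on $n$, and we take $R_0\ge1$. Put $\Lambda_0=R+\sqrt{\log M}$ and $k=\lceil\Lambda_0^{4n}\rceil$. A *module* consists of:

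- a path of $2n$ identity neurons leading from the input to a last neuron $a$;
- an identity neuron $s_0$ that reads the input with weight $\theta$;
- for each $j=1,\dots,n$, a group of $k$ sine neurons that each read $a$ and $s_{j-1}$, followed by an identity neuron $s_j$ that reads this group.

The output reads the neurons $s_n$ of $M$ modules, which share only the input. The depth is $4n+1$. Each module carries flow $1/M$, all of which passes through its neuron $s_n$, so $m_*=M$.

Let $G$ be standard Gaussian, and choose $t\ge0$ with $\mathbb P(|G|\ge t)=M^{-1/(2n)}$. By (18) below, $t\ge\sqrt{(\log M)/n}-2$. With probability at least $1-1/e$, some module has all $2n$ path weights at least $t$ in absolute value. Select the first such module. Its other weights are still independent standard Gaussians.

Move each path weight of this module away from zero by $R/(2\sqrt n)$. The squared displacement is $R^2/2$, and afterwards $|f_a|\ge c\Lambda_0^{2n}$.

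The $i$-th sine neuron of group $j$ has pre-activation $(\alpha_{ji}f_a+\beta_{ji}f_{s_{j-1}})/\sqrt2$. Call its outgoing weight $\omega_{ji}$. For $j=1,\dots,n$ in order, change each $\alpha_{ji}$ by at most $5/|f_a|$ so that the cosine of this pre-activation equals $\operatorname{sign}(\beta_{ji}\omega_{ji})$.

These changes have squared norm at most $25nk/f_a^2\le C$. This is at most $R^2/2$ if $R_0$ is large, so the new weights lie in the ball. At the new weights,
$$\frac{\partial f_{s_j}}{\partial f_{s_{j-1}}}=\frac1{\sqrt{2k}}\sum_{i=1}^k|\beta_{ji}\omega_{ji}|.$$
By (12), all $n$ of these derivatives are at least $c\sqrt k$ with conditional probability at least $1/2$.

The Hessian entry for $\theta$ and the output weight of the module is $M^{-1/2}$ times their product. It is therefore at least $c\Lambda_0^{2n^2}/\sqrt M$. Finally, $2n^2=(L-1)^2/8$ and $(1-1/e)/2>1/4$. ∎

## E Proofs of Lemmas B.2–B.4

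These proofs use Lemmas F.1–F.3, which are proved independently in Appendix F.

### E.1 Proof of Lemma B.2

For (a), (b) and (c), use the approximants $F^i+Z^i$, $\phi(Z^i)$ and $\phi(Z^i)F^i$. By (R1), their costs are less than $2q$. In (c),
$$|\phi(Z)F-\phi(Z^i)F^i|\le\gamma|F||Z-Z^i|+\gamma|F-F^i|.$$
The three square functions are thus at most $S_F+S_Z$, $\gamma(1+S_Z)$ and $\gamma(1+S_Z)S_F$. Hölder's inequality and (R2) give the claims.

For (d), take the scheme of Lemma F.1 and approximate $|F|^2$ by $|F^i|^2$. The error is at most $(3|F|+N_F)|F-F^i|$. The new square function is therefore at most $(3|F|+N_F)S_F$. Apply Hölder's inequality, using $\|N_F\|_p\le\|N_F\|_4\lesssim\varepsilon A$. ∎

### E.2 Proof of Lemma B.3

Let $b_v$ be the Euclidean norm of $\mathbf a$ on the edges into $v$. Then $\|b\|\le1$, and $|T^\ell_{\mathbf a}F|\le\overline Fb$ by Cauchy–Schwarz. Part (a) follows from (4), Lemma F.2 applied with $\sqrt q\,b$, and homogeneity.

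Part (b) follows from (4) and a general estimate. If $y$ vanishes outside the hidden neurons and $|y|\le Ub$, then
$$\|y\|_2\lesssim\varepsilon\|U\|_r\|b\|.\tag{17}$$
To see this, restrict $b$ to the hidden neurons and put $1/s=1/2-1/r$. Since $\mu_v\le\varepsilon^2$ there and $s\ge2$, we have $\|b\|_s\le\varepsilon^{1-2/r}\|b\|\lesssim\varepsilon\|b\|$. Hölder's inequality gives (17). ∎

### E.3 Proof of Lemma B.4

**Part (a).** Write $T=T^\ell_{\mathbf w_0}$. Take a scheme of cost less than $q$ with $\sup_F\|S_F\|_p\lesssim A$. Its *links* are $D^0=F^0$ and $D^i=F^i-F^{i-1}$. They satisfy
$$F=\sum_iD^i,\qquad\sum_i4^i|D^i|^2\lesssim S_F^2.$$
By (R1), there are codes $\mathsf c_i'$ with $\sum_i4^{-i}\mathsf c_i'(D^i)\le2q$ for every $F$.

*Splitting the links.* Fix $i$ and a vector $D$ with $\mathsf c_i'(D)<\infty$. Write $TD=\overline Dg$, with $g_v=0$ if $v\notin V_\ell$ or $\overline D_v=0$. Every other $g_v$ is a linear combination of the weights into $v$, with a coefficient vector of norm one. So the $g_v$ are independent and satisfy the bound of Assumption 3.3.

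Apply Lemma F.3 with $\nu_v=\mu_v\overline D_v^2$ and $u=\mathsf c_i'(D)+i+q$. The failure probabilities, summed over all pairs $(i,D)$, are at most
$$\sum_i\sum_De^{-\mathsf c_i'(D)-i-q}\le2e^{-q}.$$
On the complementary event, fix one decomposition $g=g'+g''$ for each pair. We may take both parts to vanish outside $V_\ell$. The rest of the argument is deterministic.

For $F\in\mathcal F$, let $g_i'$ and $g_i''$ be the vectors assigned to $(i,D^i)$. Put
$$\tau^i=\overline{D^i}\,g_i',\qquad\alpha^i=\overline{D^i}\,g_i'',\qquad U=\Big(\sum_i4^i\big|\overline{D^i}\big|^2\Big)^{1/2}.$$
Then $U\lesssim\overline{S_F}$, so $\|U\|_p\lesssim A$ by (4). We show that $\alpha=\sum_i\alpha^i$ and $\tau=\sum_i\tau^i$ converge, and that each ranges over a set with $\Gamma_{p'}\lesssim\sqrt qA$. Since $TF=\alpha+\tau$, Lemma B.2(a) then proves (a).

*The part of small Euclidean norm.* Let $b=(\sum_i4^{-i}|g_i''|^2)^{1/2}$. Cauchy–Schwarz gives $\sum_i|\alpha^i|\le Ub$, and
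$$\|b\|^2\le8\gamma^2\sum_i4^{-i}\big(\mathsf c_i'(D^i)+i+q\big)\lesssim q.$$
Lemma F.2 gives the required bound for the set of vectors $\alpha$.

*The regular part.* Put
$$Y=\Big(\sum_i4^i|\tau^i|^2\Big)^{1/2},\qquad B=\sum_i4^i\big|\overline{D^i}\big|^2|g_i'|^q.$$
Hölder's inequality in the index $i$ gives $Y\le U^{1-2/q}B^{1/q}$. Since $|t|^q\le(4\gamma\sqrt q)^qe^{t^2/(32\gamma^2)}$ for all real $t$, Lemma F.3 gives
$$\|B\|_1\le4(4\gamma\sqrt q)^q\|U\|_2^2.$$
Hölder's inequality in $\mu$ then yields
$$\|Y\|_{p'}\le\|U^{1-2/q}\|_p\,\|B\|_1^{1/q}\lesssim\sqrt q\,\|U\|_p^{1-2/q}\|U\|_2^{2/q}\lesssim\sqrt qA.$$
In particular $Y$ is finite, so $\tau$ converges and $|\tau|\lesssim Y$.

Approximate $\tau$ by $\sum_{k\le i}\tau^k$. This is a function of $D^0,\dots,D^i$, so by (R1) the cost is at most
$$\sup_F\sum_i4^{-i}\sum_{k\le i}\mathsf c_k'(D^k)\le3q.$$
The errors satisfy
$$2^i\Big|\sum_{k>i}\tau^k\Big|\le\sum_{k>i}2^{i-k}\,2^k|\tau^k|.$$
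By Young's convolution inequality, the square function is $\lesssim Y$. Rule (R2) completes the proof of (a).

**Part (b).** Run the same construction with $p=r$, starting from the scheme of Lemma F.1. Since $\ell<L$, estimate (17) gives $\|\alpha\|_2\lesssim\varepsilon\sqrt qA$. Lemma F.3, (4) and Lemma F.1 give
$$\|\tau^i\|_2\lesssim\|D^i\|_2\lesssim\min\big(\|F\|_2+e^{-r/4}A,\ 2^{-i}A\big).$$
Use the first bound for $i\le r$ and the second for $i>r$. Since $e^{-r/8}\le\varepsilon$,
$$\|\tau\|_2\lesssim r\|F\|_2+(re^{-r/4}+2^{-r})A\lesssim q\|F\|_2+\varepsilon A.$$
Adding the bounds for $\alpha$ and $\tau$ proves (b). ∎

## F Auxiliary lemmas and their proofs

**Lemma F.1 (Dominated approximants).** Suppose $\Gamma_r(\mathcal F)<A$. There are a scheme of cost less than $q$ and vectors $N_F\ge0$ such that, for all $F$ and $i$,
$$\|S_F\|_r\lesssim A,\qquad|F^i|\le2|F|+N_F,\qquad\|N_F\|_4\lesssim e^{-r/4}A.$$

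*Proof.* Start with approximants $\hat F^i$ of cost less than $q$ whose square function $\hat S$ satisfies $\|\hat S\|_r\le A$. Put $a=eA$ and
$$F^i=\hat F^i\,\mathbf 1\{|\hat F^i|>2^{1-i}a\}.$$
By (R1), the cost does not increase.

At a coordinate that is set to zero, either $|F|\le2|F-\hat F^i|$ or $|F|\le2|\hat F^i|\le2^{2-i}a$. Hence, at every coordinate,
$$|F-F^i|\le2|F-\hat F^i|+|F|\,\mathbf 1\{2^i|F|\le4a\}.$$
Summing a geometric series gives $S_F\le2\hat S+5a$.

Where $\hat S\le a$ and $F^i\ne0$, we have $|F-F^i|\le2^{-i}a<|F^i|/2$, so $|F^i|\le2|F|$. Where $\hat S>a$, we have $|F^i|\le|F|+\hat S$. We may therefore take $N_F=\hat S\,\mathbf 1\{\hat S>a\}$, which satisfies $\|N_F\|_4^4\le a^{4-r}A^r=e^{4-r}A^4$. ∎

**Lemma F.2 (Weighted Euclidean balls).** Let $p\ge2$. Let $\mathcal A_p$ be the set of $y\in\mathbb R^V$ such that $|y|\le Ub$ for some $U,b\ge0$ with $\|U\|_p\le1$ and $\|b\|^2\le q$. If $1/p'=1/p+1/q$, then $\Gamma_{p'}(\mathcal A_p)\lesssim\sqrt q$.

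*Proof.* *The codes.* Let $j_v\ge0$ be the integer with $4^{-j_v}\le\mu_v<4^{1-j_v}$. Put
$$\eta_{iv}=2^{-i-|i-j_v|},\qquad\theta_{iv}=\min(1,16^{i-j_v}).$$
Define a measure on $\mathbb Z$ by $\rho_{iv}(0)=1-\theta_{iv}/2$ and $\rho_{iv}(n)=\theta_{iv}/(8n^2)$ for $n\ne0$. Its total mass is at most one. The code $\mathsf c_i$ gives the vector $(\eta_{iv}n_v)_v$ the length $-\sum_v\log\rho_{iv}(n_v)$, and is infinite elsewhere. These codes do not depend on $y$.

*The approximants.* Given $y$, $U$ and $b$, put
$$\beta_v=1+2^{j_v}b_v,\qquad t_v=\log\big(e\beta_v(1+U_v)\big).$$
Then $\|\beta\|_2^2\le2+8q$ and $1\le t\le\beta+U$.

Fix a coordinate and drop the index $v$. Let $h$ be the largest integer in $[0,j]$ with $4^ht\le\beta^2$, and put $h=0$ if there is none. Set $y^i=0$ for $i<j-h$. For $i\ge j-h$, obtain $y^i=\eta_in_i$ by rounding $y$ toward zero to a multiple of $\eta_i$.

*The cost.* A zero entry has length at most $\theta_i$. A nonzero entry satisfies $|n_i|\le U\beta\,4^{|i-j|}$, so its length is $\lesssim t+|i-j|$. This coordinate therefore contributes at most
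$$\sum_i4^{-i}\theta_i+C\sum_{i\ge j-h}4^{-i}(t+|i-j|)\lesssim4^{-j}\big(1+4^h(t+h)\big).$$
Since $2^h\le\beta$, we have $h\le2t$. Also $4^ht\le\beta^2+t$. The contribution is thus $\lesssim\mu_v(\beta_v^2+U_v)$, and the total cost is $\lesssim q$.

*The square function.* We have $\sum_i4^i\eta_i^2\le5/3$, so $S_y^2\le4^{j-h}y^2+5/3$. If $h=j$, then $2^{j-h}b\le\sqrt q$. If $h<j$, then $4^{h+1}t>\beta^2$, and $2^{j-h}b\le2^{-h}\beta\le2\sqrt t$. Therefore
$$S_y\lesssim1+U(\sqrt q+\sqrt t).$$
By Cauchy–Schwarz, $\|e^t\|_1\le e\|\beta\|_2\|1+U\|_2\lesssim\sqrt q$. Since $t^{q/2}\le q^{q/2}e^t$, it follows that $\|\sqrt t\|_q\lesssim\sqrt q$. Hölder's inequality and (R2) finish the proof. ∎

**Lemma F.3 (Splitting a random vector).** Let $g_v$ be independent, with $\mathbb Ee^{tg_v}\le e^{\gamma^2t^2/2}$ for all $t$. Let $\nu_v\ge0$ and $u>0$ be fixed. With probability at least $1-e^{-u}$, one can write $g=g'+g''$ with
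$$\sum_v\nu_v\exp\Big(\frac{|g_v'|^2}{32\gamma^2}\Big)\le4\sum_v\nu_v,\qquad\|g''\|^2\le8\gamma^2u.$$

*Proof.* For a standard Gaussian $G$ and $s\ge0$, integrating the density over $s<|G|<s+1$ gives
$$\mathbb P(|G|>s)\ge\tfrac34e^{-(s+1)^2/2}.\tag{18}$$
On the other hand, $\mathbb P(|g_v|>2\gamma(1+s))\le2e^{-2(1+s)^2}$, which is smaller. We can therefore couple $g$ with a standard Gaussian vector $\mathbf G$ so that $|g|\le2\gamma(1+|\mathbf G|)$ coordinatewise.

Since $\mathbb Ee^{G^2/4}=\sqrt2$, Markov's inequality shows that the closed set
$$\mathcal B=\Big\{y:\sum_v\nu_ve^{y_v^2/4}\le3\sum_v\nu_v\Big\}$$
has Gaussian measure at least $1/2$. For any Borel set of measure at least $1/2$, the Gaussian isoperimetric inequality [14] gives $\mathbb P(\operatorname{dist}(\mathbf G,\mathcal B)>t)\le e^{-t^2/2}$.

Thus, with probability at least $1-e^{-u}$, we have $\mathbf G=y+y'$ with $y\in\mathcal B$ and $\|y'\|^2\le2u$. Split $g$ coordinatewise so that $|g'|\le2\gamma(1+|y|)$ and $|g''|\le2\gamma|y'|$. The bound on $g''$ is immediate. The bound on $g'$ follows from $|g'|^2/(32\gamma^2)\le(1+y^2)/4$ and $3e^{1/4}<4$. ∎
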